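# Learning Warm-Starts on a Fixed Graph: Near-Optimal Regret for the Distance to Sets of Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue and Oki (2023) bounded the time of warm-started L-/L♮-convex minimization by the distance from a prediction to the set of optimal solutions. They learned predictions in $[-C,C]^n$ with regret $O(C\sqrt{nT})$ and proved this rate optimal for arbitrary sequences of functions. We ask whether it remains optimal when the instances share their combinatorial structure and only the weights vary. It does not. For bipartite matching on a fixed graph, or intersection of two fixed matroids, with weights in $[-W,W]$, we give a deterministic polynomial-time learner with regret $\tilde O(\sqrt{nCWT})$. For matching, where $C=nW$, the regret falls from $O(n^{3/2}W\sqrt T)$ to $\tilde O(nW\sqrt T)$, and the sample complexity from $O(n^3W^2/\varepsilon^2)$ to $\tilde O(n^2W^2/\varepsilon^2)$. Both bounds are optimal up to logarithmic factors. The earlier regret is unavoidable if the edge set may change, or if the loss is the distance to an arbitrarily selected optimal solution.

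## 1 Introduction

Dinitz et al. (2021) proposed learning a dual solution from past instances and starting the Hungarian method from it. For a bipartite graph $(V,E)$ with $V=L\cup R$, $|V|=n$, a perfect matching, and weights $w\in\mathbb Z^E$, the dual of maximum-weight perfect matching is

$$\text{minimize}\ \sum_{i\in L}p_i-\sum_{j\in R}p_j\qquad\text{subject to}\quad p_i-p_j\ge w_{ij}\quad(ij\in E).\tag{1}$$

This is the minimization of an L-convex function $g$. Sakaue and Oki (2023) measured a prediction $\hat p$ by its distance $\bar\mu(\hat p;g)$ to the set of all minimizers, and showed that steepest descent then needs at most $2\bar\mu(\hat p;g)+2$ iterations. They also showed that online gradient descent (OGD) keeps

$$\mathrm{Reg}_T=\sum_{t=1}^T\bar\mu(\hat p_t;g_t)-\min_{u\in[-C,C]^V}\sum_{t=1}^T\bar\mu(u;g_t)$$

at most $C\sqrt{2nT}$, and they gave a lower bound of the same order. For (1) with weights in $[-W,W]$, one takes $C=nW$.

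Their lower bound moves the minimizer by $\Omega(C)$ in just two coordinates. In the original model of Dinitz et al., however, the graph is fixed and only the weights change. Moving the optimal set by $\ell W$ then requires an alternating path with $\Omega(\ell)$ edges, so a large change involves many coordinates. This suggests a question: *on a fixed graph, must a learner pay for both the range $C=nW$ and the factor $\sqrt n$?*

The answer does not follow from having few candidate predictions. Even for a single weight vector, the optimal solutions can fill a cube of dimension $n/2$. Any saving has to come from the way the loss depends on the whole optimal set.

### 1.1 Our Contribution

We show that the factor $\sqrt n$ can be replaced by logarithmic factors. On every fixed graph, the $n$ dual variables can be learned at nearly the rate of a single number in $[-nW,nW]$. Table 1 gives our bounds for the three problems considered by Sakaue and Oki.

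**Table 1.** Regret when the graph or the rank-$r$ matroids are fixed. In the last row, the data vary by at most $\sigma$, and $G$ bounds the total slope of the terms at a vertex. The notation $\tilde O$ hides polylogarithmic factors.

| Problem | OGD bound | This paper |
|---|---|---|
| Bipartite matching ($C=nW$) | $O(n^{3/2}W\sqrt T)$ | $\tilde O(nW\sqrt T)$ and $\Omega(nW\sqrt T)$ |
| Matroid intersection ($C=rW$) | $O(rW\sqrt{nT})$ | $\tilde O(W\sqrt{rnT})$ |
| Discrete energy minimization | $O(C\sqrt{nT})$ | $\tilde O(\sqrt{nCG\sigma T})$ |

Section 2 expresses "same structure, different weights" as an exchange inequality between each instance and one reference function.

Section 3 gives a *repair map* that uses only the reference function. For all instances at once, the repaired prediction is almost as good as the original would be if its worst coordinates were ignored.

Section 4 runs an online Newton method on a mixture of these trimmed losses over $O(\log n)$ scales. A coupling argument shows that scale $\ell$ has effective dimension $\tilde O(n/\ell)$, which yields the regret bound.

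Section 5 gives the applications and lower bounds.

**Remarks and Limitations.** Each round of our learner solves $O(\log n)$ L♮-convex minimization problems and one convex quadratic program. This is polynomial but much more expensive than OGD, so the gain is in regret and in the number of training instances. Our functions are integer-valued. We prove tightness for bipartite matching, and do not claim it for the other two rows of Table 1.

### 1.2 Related Work

Dinitz et al. (2021) and Khodak et al. (2022) learned duals on a fixed graph under the $\ell_1$-distance to a selected optimum. Sakaue and Oki (2022) used the $\ell_\infty$-distance and allowed the edges to change. To our knowledge, the bound of Sakaue and Oki (2023) is the best previous worst-case regret bound for $\bar\mu$, even on a fixed graph. Other work changes the benchmark to several predictions (Srinivas and Blum, 2024), or gives convex regret bounds that improve when the best decision has small loss (Sakaue, 2026). We keep the original benchmark and do not assume small loss.

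Our proofs borrow several known ideas. The observation that bounded weight changes propagate gradually underlies classical sensitivity theorems (Cook et al., 1986). The repair map resembles the TV-$L^1$ denoising model (Chan and Esedoḡlu, 2005), and we analyze it by ball growing (Leighton and Rao, 1999). The update rule and determinant potential come from Hazan et al. (2007), and quadratic surrogates for general convex losses appear in van Erven and Koolen (2016). Summing over scales is a form of online chaining (Gaillard and Gerchinovitz, 2015). Our coupling combines random hitting sets (Ullman and Yannakakis, 1991) with min-wise sampling (Broder, 1997). The lower bounds use the random-sign argument of Hazan and Kale (2012), as adapted by Sakaue and Oki (2023).

## 2 Preliminaries

Let $|V|=n\ge2$ and $\mathcal X=[-C,C]^V$. We write $\chi_A$ for the indicator vector of $A\subseteq V$, and $\|y\|_M^2=y^\top My$.

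### 2.1 Distance to the Set of Minimizers

A function $g:\mathbb Z^V\to\mathbb Z\cup\{+\infty\}$ that is somewhere finite is *L-convex* if $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ and $g(p+\mathbf 1)=g(p)+c$ for a constant $c$. An *instance* is such a function that has a minimizer, so that $c=0$. The set $\operatorname{argmin}g$ is then closed under $\vee$, $\wedge$ and shifts by $\pm\mathbf1$. Appendix C treats L♮-convex energies by adding coordinates.

With $\|y\|^\pm_\infty=\max_i\max\{0,y_i\}+\max_i\max\{0,-y_i\}$, the loss is

$$\bar\mu(p;g)=\min\{\|q-p\|_\infty^\pm : q\in\operatorname{conv}(\operatorname{argmin}g)\}.$$

Put $\gamma_{ij}=\sup\{q_j-q_i:q\in\operatorname{argmin}g\}\in\mathbb Z\cup\{+\infty\}$. The inequalities $q_j-q_i\le\gamma_{ij}$ describe $\operatorname{argmin}g$ in $\mathbb Z^V$ and its convex hull in $\mathbb R^V$ (Murota, 2003, Section 5.3). Define the *violation* $v_{ij}(p)=p_j-p_i-\gamma_{ij}$, noting that $v_{ii}=0$. The shortest-path formula of Sakaue and Oki (2023) can be written as

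$$\bar\mu(p;g)=\max_{i,j\in V}v_{ij}(p).\tag{2}$$

Indeed, every $q$ in the convex hull has $\|q-p\|^\pm_\infty\ge v_{ij}(p)$. Conversely, the point $q_i=\max_j(p_j-\gamma_{ij})$ lies in the hull by the triangle inequality for $\gamma$, and $q_i-p_i=\max_jv_{ij}(p)\ge0$.

### 2.2 Instances Close to a Reference

**Definition 1.** Let $\sigma,U\ge1$ be integers. An instance $g$ is *$(\sigma,U)$-close* to an instance $g_0$ if the following holds for all $x\in\operatorname{dom}g_0$, $q\in\operatorname{dom}g$ and $\theta\in\mathbb Z$. With

$$A=\{i:x_i-q_i\ge\theta\},\qquad B=\{i:x_i-q_i\ge\theta-\sigma\},$$

there are sets $Y$ and $Z$, each containing $A$ and contained in $B$, such that

$$g_0(x-\chi_Y)+g(q+\chi_Z)\le g_0(x)+g(q)+U\,|B\setminus A|.\tag{3}$$

**Example 1.** Let $g$ and $g_0$ encode (1) on the same graph, with weights satisfying $\|w-w^0\|_\infty\le\sigma$. Then $g$ is $(\sigma,1)$-close to $g_0$. To see this, take

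$$Y=(A\cap L)\cup(B\cap R),\qquad Z=(B\cap L)\cup(A\cap R).$$

Subtracting $\chi_Y$ reduces the slack of an edge $ij\in L\times R$ only if $i\in A$ and $j\notin B$. In that case $x_i-x_j\ge q_i-q_j+\sigma+1\ge w^0_{ij}+1$. Adding $\chi_Z$ reduces it only if $j\in A$ and $i\notin B$. In that case $q_i-q_j\ge x_i-x_j+\sigma+1\ge w_{ij}+1$. Both new points are therefore feasible, and the two objective values change by a total of exactly $|B\setminus A|$.

**Assumption 1.** The learner knows $\sigma$, $U$, $C$, $T$ and a reference instance $g_0$. Each $g_t$ is $(\sigma,U)$-close to $g_0$, and each of $g_0,\dots,g_T$ has a minimizer in $\mathcal X$.

For statements about running time, $g_0$ is given by a value oracle, an inequality system for its domain, and a minimizer in $\mathcal X$. After round $t$, the learner receives an inequality system for $\operatorname{argmin}g_t$, and an all-pairs shortest-path computation gives $\gamma$. Sakaue and Oki (2023, Section 5) show how to obtain such systems for the problems in Table 1.

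## 3 Repairing a Prediction Before Seeing the Instance

An *$\ell$-fan* consists of a set $J\subseteq V$ of size $\ell$ and, for each $j\in J$, a set $I_j\subseteq V$ of size $\ell$. Its *value* at $p$ is $\min\{v_{ij}(p):j\in J,\ i\in I_j\}$.

The *trimmed loss* $\tau_\ell(p;g)$ is the largest value of an $\ell$-fan, or zero if no fan has positive value. Thus $\tau_1=\bar\mu$, $\tau_\ell\le\bar\mu$, and $\tau_\ell=0$ for $\ell>n$. To find a best fan, take the $\ell$ largest entries in each column of $(v_{ij}(p))$, and keep the $\ell$ columns whose $\ell$th largest entries are largest.

Define the repair of $p\in\mathbb R^V$ at scale $\ell$ to be any point

$$\mathrm{rep}_\ell(p)\in\operatorname*{argmin}_{x\in\mathbb Z^V}\ \big\{2\ell\,g_0(x)+\|x-\lfloor p\rfloor\|_1\big\}.\tag{4}$$

**Theorem 1.** *Let $\kappa=5U\sigma\lceil\log_2n\rceil$. For every $p\in\mathbb R^V$, every integer $\ell\ge1$, and every $g$ that is $(\sigma,U)$-close to $g_0$,*

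$$\bar\mu(\mathrm{rep}_\ell(p);g)\le\tau_\ell(p;g)+\kappa\ell.$$

*Proof.* Write $x=\mathrm{rep}_\ell(p)$, $\bar p=\lfloor p\rfloor$, $m=2U\ell\lceil\log_2n\rceil$ and $D=m\sigma$. We claim that whenever $v_{ij}(x)>D$:

- (a) at least $\ell$ indices $j'$ satisfy $\bar p_{j'}\ge x_{j'}$ and $v_{ij'}(x)\ge v_{ij}(x)-D$;
- (b) at least $\ell$ indices $i'$ satisfy $\bar p_{i'}\le x_{i'}$ and $v_{i'j}(x)\ge v_{ij}(x)-D$.

To prove (a), choose for each $j'$ a minimizer of $g$ whose $i$th entry is $x_i$. Its $j'$th entry should equal $x_i+\gamma_{ij'}$ if $\gamma_{ij'}$ is finite, and be at least $x_{j'}$ otherwise. Let $q\in\operatorname{argmin}g$ be the join of these minimizers. Then $x_{j'}-q_{j'}=v_{ij'}(x)$ whenever either side is positive. Hence

$$N_a=\{j':v_{ij'}(x)\ge v_{ij}(x)-a\sigma\},\qquad a=0,\dots,m,$$

are upper level sets of $x-q$, at thresholds $\sigma$ apart. All of them contain $j$, and none contains $i$.

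For $a<m$, apply Definition 1 with $A=N_a$ and $B=N_{a+1}$. Since $q_j-q_i=\gamma_{ij}$, $j\in Z$ and $i\notin Z$, the point $q+\chi_Z$ is not a minimizer. Integrality gives $g(q+\chi_Z)\ge g(q)+1$, so (3) yields

$$g_0(x-\chi_Y)-g_0(x)\le U(|N_{a+1}|-|N_a|)-1.\tag{5}$$

Let $P=\{j':\bar p_{j'}\ge x_{j'}\}$. Subtracting $\chi_Y$ changes $\|x-\bar p\|_1$ by $2|Y\cap P|-|Y|$. The optimality of $x$ in (4) therefore implies

$$0\le2U\ell(|N_{a+1}|-|N_a|)-2\ell+2|N_m\cap P|-|N_a|.$$

If $|N_m\cap P|<\ell$, then $|N_{a+1}|\ge(1+\frac1{2U\ell})|N_a|$ for every $a<m$. This gives $|N_m|\ge2^{\lceil\log_2n\rceil}\ge n$, contradicting $i\notin N_m$. Thus (a) holds.

Statement (b) is (a) applied to $g(-\,\cdot)$, $g_0(-\,\cdot)$, $-x$ and $-\bar p$. The reflected functions are again close. Their level sets at threshold $\theta$ are the complements of the original $B$ and $A$ at threshold $\sigma+1-\theta$. The complements of $Y$ and $Z$ then satisfy (3), because both functions are invariant under adding $\mathbf 1$.

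Now suppose $\bar\mu(x;g)>2D$, and let $(i,j)$ attain the maximum in (2). Apply (a) to $(i,j)$, and then (b) to each of the $\ell$ resulting pairs $(i,j')$. We obtain an $\ell$-fan all of whose pairs satisfy

$$v_{i'j'}(p)\ge v_{i'j'}(\bar p)-1\ge v_{i'j'}(x)-1\ge\bar\mu(x;g)-2D-1.$$

In every case, then, $\bar\mu(x;g)\le\tau_\ell(p;g)+2D+1$, and $2D+1\le\kappa\ell$. ∎

**Remark 1.** If $x$ is instead a minimizer of $g_0$, the left side of (5) is nonnegative. The sets $N_a$ then grow strictly while their thresholds are positive, so $\bar\mu(x;g)\le(n-1)\sigma$. After translating a minimizer of $g_0$ to the origin, $C=n\sigma$ is therefore always admissible in Assumption 1.

## 4 Learning Predictions

Our main result is the following.

**Theorem 2.** *Under Assumption 1, a deterministic learner achieves, on every sequence $g_1,\dots,g_T$,*

$$\mathrm{Reg}_T=O\!\left(\sqrt{nC\,U\sigma\,T}\ \log^{3/2}n\ \log(nT)\right).$$

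*Each round solves $O(\log n)$ problems of the form (4) and one box-constrained convex quadratic program, and uses $O(n^3)$ further arithmetic operations.*

Problem (4) is L♮-convex, and for $p\in\mathcal X$ its minimizers have $\ell_1$-norm $O(n\lceil C\rceil)$. It is thus solvable in polynomial time (Murota, 2003, Section 10.3). Online-to-batch conversion gives the next statement; see Appendix A.

**Corollary 1.** *Let $\mathcal D$ be a distribution on instances as in Assumption 1, and let $0<\varepsilon\le C$. From*

$$\tilde O\!\left(\frac{nCU\sigma}{\varepsilon^2}\right)+O\!\left(\frac{C^2}{\varepsilon^2}\log\frac2\delta\right)$$

*independent samples, one can compute in polynomial time a prediction $\hat p$ such that, with probability at least $1-\delta$,*

$$\mathbb E_{g\sim\mathcal D}\,\bar\mu(\hat p;g)\le\min_{u\in\mathcal X}\mathbb E_{g\sim\mathcal D}\,\bar\mu(u;g)+\varepsilon.$$

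### 4.1 The Learner

Set

$$K=\lfloor\log_2n\rfloor+1,\qquad\Lambda=\ln(9nT),\qquad\rho=5\Lambda\sqrt{nC/(\kappa T)}.$$

Let $k_0$ be the least $k\in\{0,\dots,K\}$ with $2^k\ge\rho$, or $K$ if there is none. Give the scales $2^{k_0},\dots,2^K$ the weights

$$\lambda_k=\rho\,2^{-k-1}\quad(k_0<k\le K),\qquad\lambda_{k_0}=1-\sum_{k>k_0}\lambda_k .$$

Since $\sum_{k>k_0}\lambda_k\le1/2$, the weights are positive and nonincreasing. Put $\beta_k=\lambda_{k+1}/(8C)$ for $k_0\le k<K$.

The learner keeps an internal point $p_t\in\mathcal X$. After seeing $g_t$, it defines independent random affine functions $f_{t,k_0},\dots,f_{t,K}$ as follows.

- If $\tau_{2^k}(p_t;g_t)=0$, then $f_{t,k}\equiv0$. In particular, $f_{t,K}\equiv0$.
- Otherwise, fix a best $2^k$-fan at $p_t$. Draw $j$ uniformly from $J$ and then $i$ uniformly from $I_j$. Let $f_{t,k}$ be the violation $v_{ij}$ for $g_t$.

With $\Delta_{t,k}=f_{t,k}-f_{t,k+1}$, the surrogate loss is the convex quadratic

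$$h_t(u)=\sum_{k=k_0}^K\lambda_k\,\mathbb E f_{t,k}(u)+\frac12\sum_{k=k_0}^{K-1}\beta_k\,\mathbb E\big[\Delta_{t,k}(u)^2\big].\tag{6}$$

The learner never samples. By independence, the coefficients of $h_t$ depend only on the first two moments of each $f_{t,k}$, and they can be computed exactly in $O(Kn^2)$ operations.

**Algorithm 1.** Start with $p_1=\mathbf 0$ and $H_0=I/(16Cn)$. In round $t$:

1. Let $x_{t,0}=p_t$ and $x_{t,k}=\mathrm{rep}_{2^k}(p_t)$ for $1\le k\le K$.
2. Predict $\hat p_t=\sum_{k=k_0}^K\lambda_kx_{t,k}$.
3. Observe $g_t$. Set $z_t=\nabla h_t(p_t)$ and $H_t=H_{t-1}+\nabla^2h_t$.
4. Let $p_{t+1}$ minimize $\langle z_t,p\rangle+\frac12\|p-p_t\|^2_{H_t}$ over $p\in\mathcal X$.

### 4.2 Properties of the Surrogate Loss

Since $g_t$ has a minimizer in $\mathcal X$, its loss is at most $4C$ on $\mathcal X$. Each $f_{t,k}$ varies by at most $4C$ there. By (2), for all $u\in\mathcal X$,

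$$0\le\tau_{2^k}(p_t;g_t)\le f_{t,k}(p_t)\le4C,\qquad-4C\le f_{t,k}(u)\le\bar\mu(u;g_t)\le4C.\tag{7}$$

**Lemma 1.** *We have $\bar\mu(\hat p_t;g_t)\le h_t(p_t)+2K\kappa\rho$, and $h_t(u)\le\bar\mu(u;g_t)$ for all $u\in\mathcal X$.*

*Proof.* Let $g$ be any instance close to $g_0$. Convexity of $\bar\mu$, Theorem 1, and $\tau_1=\bar\mu$ give

$$\bar\mu(\hat p_t;g)\le\sum_{k=k_0}^K\lambda_k\tau_{2^k}(p_t;g)+\kappa\!\!\sum_{k=\max\{k_0,1\}}^K\!\!\lambda_k2^k\le\sum_{k=k_0}^K\lambda_k\tau_{2^k}(p_t;g)+2K\kappa\rho.\tag{8}$$

The last step uses $\lambda_k2^k=\rho/2$ for $k>k_0$, the bound $2^{k_0}<2\rho$ when $k_0\ge1$, and $K\ge2$. The first claim follows from (6), (7) and (8).

For the second, let $s_k=\bar\mu(u;g_t)-f_{t,k}(u)\ge0$. By (7),

$$\Delta_{t,k}(u)^2\le8C\,|\Delta_{t,k}(u)|\le8C(s_k+s_{k+1}).$$

The second sum in (6), including its factor $\frac12$, is therefore at most $\frac12\sum_{k<K}\lambda_{k+1}\mathbb E[s_k+s_{k+1}]\le\sum_k\lambda_k\mathbb Es_k$. The first sum equals $\bar\mu(u;g_t)-\sum_k\lambda_k\mathbb Es_k$. ∎

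### 4.3 Effective Dimension of a Scale

The usual analysis of a Newton method charges for all $n$ dimensions. The next lemma charges only about $n/2^k$ at scale $2^k$. We use the identity

$$\|a\|^2_{M^{-1}}=\sup_y\{2\langle a,y\rangle-y^\top My\}\qquad(M\succ0).\tag{9}$$

It shows that the left side is jointly convex and subadditive in $(a,M)$, and nonincreasing in $M$.

Let $d_{t,k}$ be the gradient of $\Delta_{t,k}$, so that $\|d_{t,k}\|_2^2\le8$. Define

$$M_{t,k}=\tfrac1nI+\sum_{s\le t}\mathbb E\big[d_{s,k}d_{s,k}^\top\big].$$

**Lemma 2.** *Let $k_0\le k<K$. For each $t$, let $c_t\in[-1,1]$ be a function of $(f_{t,k},f_{t,k+1})$. Then*

$$\sum_{t=1}^T\big\|\mathbb E[c_td_{t,k}]\big\|^2_{M_{t,k}^{-1}}\le3n\,2^{-k}\Lambda^2.$$

*Proof.* The algorithm is deterministic, so fixing $g_1,\dots,g_T$ fixes all the fans. The statement depends only on the distributions within each round. We may therefore couple the rounds in any way.

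For each of the two scales, give every element of $V$ two labels. All labels are independent and uniform on $[0,1]$, and they are shared by all rounds. From a fan, choose the element $j\in J$ with the smallest first label, and then the element $i\in I_j$ with the smallest second label. Each round then has the required distribution.

Consider a scale $\ell\le n$, and let $\alpha=(\ln T)/\ell$. In expectation, at most $n\alpha$ elements have first label at most $\alpha$. In a given round, the chosen $j$ has a larger label with probability at most $e^{-\alpha\ell}=1/T$. So the expected number of distinct elements ever chosen as $j$ is at most $n\alpha+1\le n\Lambda/\ell$. Conditioning on the first labels gives the same bound for $i$. No element is chosen at scale $2^K>n$.

Consequently, the union of the supports of $d_{1,k},\dots,d_{T,k}$ has a size $N$ satisfying

$$\mathbb EN\le2n\Lambda2^{-k}+2n\Lambda2^{-k-1}=3n\Lambda2^{-k}.$$

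Let $\tilde M_t=\frac1nI+\sum_{s\le t}d_{s,k}d_{s,k}^\top$, so that $\mathbb E\tilde M_t=M_{t,k}$. The matrix determinant lemma gives

$$\|d_{t,k}\|^2_{\tilde M_t^{-1}}=1-\frac{\det\tilde M_{t-1}}{\det\tilde M_t}\le\ln\frac{\det\tilde M_t}{\det\tilde M_{t-1}}.$$

The sum over $t$ is at most $\ln\det(n\tilde M_T)\le N\ln(1+8nT)\le N\Lambda$. Finally, (9) and Jensen's inequality give

$$\big\|\mathbb E[c_td_{t,k}]\big\|^2_{M_{t,k}^{-1}}\le\mathbb E\|d_{t,k}\|^2_{\tilde M_t^{-1}}.$$

Summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Fix $u\in\mathcal X$. We show that

$$\sum_{t=1}^T\big(h_t(p_t)-h_t(u)\big)\le49KnC\Lambda^2/\rho.\tag{10}$$

If $k_0=K$, every $h_t$ is zero. Assume $k_0<K$, which implies $\rho\le n$.

The optimality condition in Step 4 gives the standard inequality

$$\langle z_t,p_t-u\rangle\le\tfrac12\|u-p_t\|_{H_t}^2-\tfrac12\|u-p_{t+1}\|_{H_t}^2+\tfrac12\|z_t\|^2_{H_t^{-1}}.$$

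As $h_t$ is quadratic, $h_t(p_t)-h_t(u)=\langle z_t,p_t-u\rangle-\frac12\|u-p_t\|^2_{H_t-H_{t-1}}$. Telescoping, with $\frac12\|u\|^2_{H_0}\le C/32$, yields

$$\sum_t\big(h_t(p_t)-h_t(u)\big)\le\frac C{32}+\frac12\sum_t\|z_t\|^2_{H_t^{-1}}.\tag{11}$$

Since $f_{t,K}\equiv0$, we have $\sum_k\lambda_kf_{t,k}=\sum_{k<K}(\lambda_{k_0}+\dots+\lambda_k)\Delta_{t,k}$. Differentiating (6) therefore gives

$$z_t=\sum_{k=k_0}^{K-1}\mathbb E[c_{t,k}d_{t,k}],\qquad c_{t,k}=\lambda_{k_0}+\dots+\lambda_k+\beta_k\Delta_{t,k}(p_t).$$

By (7), $|\beta_k\Delta_{t,k}(p_t)|\le\lambda_{k+1}/2$, so $|c_{t,k}|\le1$. Also $\sum_k\beta_k\le1/(16C)$, so $H_t\succeq\sum_k\beta_kM_{t,k}$. Subadditivity in (9) and Lemma 2 now give

$$\sum_t\|z_t\|^2_{H_t^{-1}}\le\sum_{k=k_0}^{K-1}\frac{3n2^{-k}\Lambda^2}{\beta_k}\le\frac{96KnC\Lambda^2}\rho,$$

because $1/\beta_k=32C\,2^k/\rho$. Together with (11) and $\rho\le n$, this proves (10).

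Combining Lemma 1 with (10) and the choice of $\rho$,

$$\mathrm{Reg}_T\le2K\kappa\rho T+49KnC\Lambda^2/\rho\le20K\Lambda\sqrt{nC\kappa T}.$$

Substituting $K$, $\Lambda$ and $\kappa$ completes the proof. ∎

## 5 Applications and Tightness

### 5.1 Specific Problems

For matching on a fixed graph with weights in $[-W,W]$, take $w^0=\mathbf 0$. Example 1 and Remark 1 give $\sigma=W$, $U=1$ and $C=nW$, hence the upper bound in the first row of Table 1.

More generally, suppose the weights stay within $\sigma$ of a known vector $w^0$. Centering the box at an optimal dual for $w^0$, with $C=n\sigma$, gives regret $\tilde O(n\sigma\sqrt T)$ however large $w^0$ is.

The other two rows follow from the next propositions, proved in Appendix C.

**Proposition 1.** *Fix two rank-$r$ matroids on $V$ with base families $\mathcal B_1,\mathcal B_2$ and a common base. For $w\in\mathbb Z^V$, let*

$$g_w(p)=\max_{X\in\mathcal B_1}p(X)+\max_{X\in\mathcal B_2}(w-p)(X).$$

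*If $\|w-w^0\|_\infty\le W$, then $g_w$ is $(2W,1)$-close to $g_{w^0}$. If $\|w\|_\infty\le W$, then $g_w$ has a minimizer in $[-rW,rW]^V$.*

**Proposition 2.** *Fix a directed graph and convex functions $\phi_i,\psi_{ij}:\mathbb Z\to\mathbb Z$. For integer data $w$, let*

$$g_w(p)=\sum_i\phi_i(p_i-w_i)+\sum_{ij}\psi_{ij}(p_j-p_i-w_{ij}).$$

*Suppose the Lipschitz constants of the terms involving any one vertex sum to at most an integer $G\ge1$. Suppose also that $\|w^t-w^0\|_\infty\le\sigma$ for all $t$, and that all these functions have minimizers in $\mathcal X$. Then regret $\tilde O(\sqrt{nCG\sigma T})$ is achievable in polynomial time.*

### 5.2 Lower Bounds

The next theorem shows that our rate is optimal for matching up to logarithmic factors. It also shows that the improvement needs both the fixed graph and the distance to the optimal set.

**Theorem 3.** *Let $n\ge16$ be even, let $1\le W\le C\le nW$ be integers, and let $T\ge n$. Consider matching instances on $n$ vertices with weights in $[-W,W]$ and an optimal dual in $\mathcal X$. The following bounds hold for the worst-case expected regret of every randomized learner.*

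1. *On some fixed graph, the regret is $\Omega(\sqrt{nCWT})$.*
2. *If the edge set may change between rounds, the regret is $\Omega(C\sqrt{nT})$.*
3. *For the loss $\|\hat p_t-p_t^*\|^\pm_\infty$ with adversarially selected optimal duals $p_t^*\in\mathcal X$, the regret is $\Omega(C\sqrt{nT})$, even if the instance never changes.*

*Moreover, for $C=nW$ and $\varepsilon\le nW/64$, there is a fixed graph on which excess expected loss at most $\varepsilon$ with probability $2/3$ requires $\Omega(n^2W^2/\varepsilon^2)$ samples.*

The proof is in Appendix B. Its instances have minimizers inside $\mathcal X$, a case that the lower bound of Sakaue and Oki (2023) left open.

## 6 Conclusion

For bipartite matching on fixed graphs, the worst-case regret for the distance to the optimal set is $\sqrt{nCWT}$ up to logarithmic factors. The range $C$ in the general bound is thus replaced by the geometric mean of $C$ and the variation of the weights. The upper bound holds for every family satisfying the exchange inequality (3). It remains open whether this rate can be reached at the per-round cost of OGD, and what the exact rate is for matroids of rank much smaller than $n$.

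# Appendix

## A Proof of Corollary 1

Run Algorithm 1 on the $T$ samples and return $\hat p=\frac1T\sum_t\hat p_t$. Let $F(p)=\mathbb E_g\bar\mu(p;g)$, let $u$ minimize $F$ on $\mathcal X$, and put $\epsilon_T=20K\Lambda\sqrt{nC\kappa/T}$.

By (8), $0\le\bar\mu(\hat p_t;g)\le4C+\epsilon_T$ for every $g$ in the support of $\mathcal D$. Hence

$$F(\hat p_t)-F(u)-\bar\mu(\hat p_t;g_t)+\bar\mu(u;g_t)$$

is a martingale difference sequence with terms of size $O(C+\epsilon_T)$. Convexity of $F$, Theorem 2 and Azuma's inequality give, with probability at least $1-\delta$,

$$F(\hat p)-F(u)\le\epsilon_T+O\!\left((C+\epsilon_T)\sqrt{\log(2/\delta)/T}\right).$$

The stated number of samples makes the right side at most $\varepsilon$. ∎

## B Proof of Theorem 3

Write $\mathrm{rg}(y)=\max_iy_i-\min_iy_i$, which is a seminorm.

**Lemma 3.** *Let $y^1,\dots,y^d$ have disjoint supports, each with largest entry $\eta>0$ and smallest entry $-\eta$. Let $T\ge d$, let $m(t)$ cycle through $1,\dots,d$, and let $\xi_t$ be independent uniform signs. Fix a vector $b$. For the losses $\mathrm{rg}(p-b-\xi_ty^{m(t)})$, every learner has expected regret at least $\frac\eta2\sqrt{dT}$ against the best point $b+\frac12\sum_ms_my^m$ with $s\in\{\pm1\}^d$. The same holds with $\|\cdot\|_\infty^\pm$ in place of $\mathrm{rg}$.*

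*Proof.* By the triangle inequality, the learner's expected loss in each round is at least $\frac12\mathrm{rg}(2y^{m(t)})=2\eta$.

The vector $\frac12\sum_ms_my^m-\xi_ty^{m(t)}$ has extreme entries $\pm(1-\frac12s_{m(t)}\xi_t)\eta$. So the comparator loses $2\eta-\eta s_{m(t)}\xi_t$ under either loss. Choose $s_m$ to be the sign of $X_m=\sum_{t:m(t)=m}\xi_t$. Each $X_m$ has at least $T/(2d)$ terms, so Khintchine's inequality gives $\mathbb E|X_m|\ge\sqrt{T/(4d)}$. The expected regret is at least $\eta\sum_m\mathbb E|X_m|\ge\frac\eta2\sqrt{dT}$. ∎

We realize these losses by matching instances. Take a tree on $n/2$ nodes and an integer potential $q$ that changes by at most $W$ along each tree edge. Give each node $a$ a left copy $a'$ and a right copy $a''$. Whenever $a=c$ or $a$ and $c$ are adjacent, add the edge $a'c''$ with weight $q_a-q_c$. Regard $q$ as a vector on $V$ by giving both copies of $a$ the value $q_a$.

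Every edge is tight at $q$, so every perfect matching is optimal. Every edge lies in a perfect matching, so complementary slackness makes every edge tight at every optimal dual. Since the graph is connected, $\operatorname{argmin}g=q+\mathbb Z\mathbf 1$, and therefore $\bar\mu(p;g)=\mathrm{rg}(p-q)$.

Let $\ell=\min\{\lfloor C/W\rfloor,\lfloor n/16\rfloor\}$ and $\eta=\ell W$, so that $C/32\le\eta\le C$. All potentials and comparators below lie in $\mathcal X$.

*Part 1.* Let $d=\lfloor n/(16\ell)\rfloor\ge1$. Attach $2d$ paths of $\ell$ nodes to a common center, and attach the remaining nodes to the center as leaves. Let $y^m$ take the values $W,2W,\dots,\ell W$ along path $2m-1$, their negatives along path $2m$, and zero elsewhere. Use the potential $\xi_ty^{m(t)}$ in round $t$. The graph is fixed, and Lemma 3 gives regret at least $\frac\eta2\sqrt{dT}=\Omega(\sqrt{nCWT})$.

*Part 2.* Let $b$ take the values $-\ell W,\dots,\ell W$ along a path of $2\ell+1$ nodes, and zero elsewhere. Choose $d=\lfloor n/16\rfloor$ disjoint pairs of nodes off the path, and let $y^m$ equal $(\eta,-\eta)$ on the $m$th pair and zero elsewhere. In round $t$, use the potential $b+\xi_ty^{m(t)}$, and attach each node off the path to the path node with the same potential. Lemma 3 gives $\Omega(C\sqrt{nT})$.

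*Part 3.* Use the $n/2$ disjoint edges $a'a''$ with weight zero. Every vector that agrees on the two copies of each node is optimal. With $y^m$ as in Part 2, select $p_t^*=\xi_ty^{m(t)}$ and apply Lemma 3.

*Sample complexity.* Use the graph of Part 1, and let $\alpha=\varepsilon/\eta\le1/2$. Let $\mathcal D_\pm$ draw the potential $\pm y^1$ with probability $(1+\alpha)/2$, and the opposite potential otherwise.

Under either distribution, the optimal expected loss is at most $2\eta(1-\alpha)=2\eta-2\varepsilon$. At any $p$, the two expected losses sum to at least $4\eta$. So no prediction has excess loss at most $\varepsilon$ under both distributions. A successful learner therefore distinguishes two coins with head probabilities $(1\pm\alpha)/2$, which requires $\Omega(\alpha^{-2})=\Omega(n^2W^2/\varepsilon^2)$ samples. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Proposition 1

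We first record a standard exchange property. If $F$ is finite and L-convex, and $A=\{i:x_i-q_i\ge\theta\}$, then

$$F(x-\chi_A)+F(q+\chi_A)\le F(x)+F(q).\tag{12}$$

To prove it, let $\partial(y)=F(y+\chi_A)-F(y)$. By submodularity, $\partial$ is nonincreasing in the coordinates outside $A$. It equals $F(y-\chi_{V\setminus A})-F(y)$ up to a constant, so it is nondecreasing in the coordinates in $A$. The vector $x-\chi_A$ is at least $q+(\theta-1)\mathbf 1$ on $A$ and at most that vector elsewhere. Hence $\partial(q)=\partial(q+(\theta-1)\mathbf1)\le\partial(x-\chi_A)$, which is (12).

Write $g_w(p)=F_1(p)+F_2(p-w)$, where $F_1(y)=\max_{X\in\mathcal B_1}y(X)$ and $F_2(y)=\max_{X\in\mathcal B_2}(-y)(X)$. Both functions are L-convex (Murota, 2003). Also, $F_2$ is nonincreasing and 1-Lipschitz in the $\ell_1$-norm.

In Definition 1, take $\sigma=2W$ and $Y=Z=A$. By (12), the sum of the two $F_1$ terms does not increase. For $F_2$, let

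$$A'=\{i:(x-w^0)_i-(q-w)_i\ge\theta-W\},$$

so that $A\subseteq A'\subseteq B$. Then

$$\begin{aligned}F_2(x-w^0-\chi_A)+F_2(q-w+\chi_A)&\le F_2(x-w^0-\chi_{A'})+F_2(q-w+\chi_{A'})+|A'\setminus A|\\&\le F_2(x-w^0)+F_2(q-w)+|B\setminus A|,\end{aligned}$$

where the second step is (12). This proves closeness.

For the range, let $X^*$ be an optimal common base. Sakaue and Oki (2023, proof of Theorem 3) describe $\operatorname{argmin}g_w$ by constraints of the forms $p_j-p_i\le0$ and $p_i-p_j\le w_i-w_j$, with $i\in X^*$ and $j\notin X^*$. In the constraint graph, every arc of nonzero length enters $X^*$, so every simple path has length at least $-2rW$. Shortest-path distances from a new source, joined to all vertices by zero-length arcs, give a minimizer in $[-2rW,0]^V$. Adding $rW\mathbf1$ finishes the proof. ∎

### C.2 Proof of Proposition 2

Add a twin $i^\circ$ for every vertex $i$. Replace each unary term by $\phi_i(p_i-p_{i^\circ}-w_i)$, and constrain all twin coordinates to be equal. The resulting function $\tilde g_w$ is L-convex on $2n$ coordinates, and its minimizers are the shifts of $(q,\mathbf 0)$ with $q\in\operatorname{argmin}g_w$. Hence

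$$\bar\mu((u,\mathbf0);\tilde g_w)=\bar\mu(u;g_w),\qquad\bar\mu(p-p^\circ_1\mathbf1;g_w)\le\bar\mu((p,p^\circ);\tilde g_w).$$

A regret bound for the lifted functions therefore transfers to the original ones. By Theorem 2, it suffices to show that $\tilde g_w$ is $(\sigma,2G)$-close to $\tilde g_{w^0}$ when $\|w-w^0\|_\infty\le\sigma$.

Take $Y=Z=A$. Since $x-q$ is constant on the twins, the equality constraints are preserved. Every term now depends on the difference of two coordinates, and it is unchanged unless exactly one of them lies in $A$.

Consider a term with $j\in A$ and $i\notin B$. Write it as $\psi(p_j-p_i-w_{ij})$, reflecting $\psi$ and the data if necessary. Its arguments $a=x_j-x_i-w^0_{ij}$ and $c=q_j-q_i-w_{ij}$ satisfy $a\ge c+1$. Convexity gives $\psi(a-1)+\psi(c+1)\le\psi(a)+\psi(c)$.

Every other changed term has an endpoint in $B\setminus A$, and it adds at most twice its Lipschitz constant. The total increase is thus at most $2G|B\setminus A|$, which is (3). ∎
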